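# Convergence and sharp residual bounds for ART algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** ART algorithms with a fixed cycle of relaxation parameters $\omega_1,\dots,\omega_m\in(0,2)$, $m\ge2$, are studied for linear systems and, more generally, for nonempty closed convex sets in a real Hilbert space. Each of the $m$ steps of a sweep is shown to converge in norm, even when the iterates diverge. With weights $t_j=\omega_j/(2-\omega_j)$, the sum of the squared distances to the sets at the end of a sweep is asymptotically at most $1+\kappa^2$ times its infimum, where $\sum_j\arctan(t_j/\kappa)=\pi/2$. This constant is best possible for all parameters, already for lines in the plane. For matrix problems the best constant is also found for arbitrary prescribed row lengths. For rows of length $\sqrt{t_j}$, the sums of the singular values of the error operator are bounded as well.

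*Subject classification.* AMS(MOS) 65F10, 65F20, 47H09

## 1 Introduction

Let $R\in\mathbb R^{m\times n}$, $m\ge2$, have nonzero rows $r_1^T,\dots,r_m^T$. When $f$ comes from measurements, the equation $Rx=f$ usually has no solution. The Algebraic Reconstruction Technique (ART) is nevertheless applied to it. If $P_j$ is the nearest point map of the hyperplane $C_j=\{x:r_j^Tx=f_j\}$, the algorithm reads

$$x^{(k)}=x^{(k-1)}+\omega_j\big(P_jx^{(k-1)}-x^{(k-1)}\big),\qquad k\equiv j \pmod m, \tag{1.1}$$

with fixed $\omega_1,\dots,\omega_m\in(0,2)$. We write $\xi_s=x^{(sm)}$ for the iterate after $s$ sweeps.

Following Tanabe [Ta], Elsner, Koltracht and Lancaster [EKL, Theorem 1] proved that $\xi_s$ converges to

$$\xi=x^\dagger+(I-P)x^{(0)}+e,\qquad e=(I-PA)^{-1}Kg. \tag{1.2}$$

Here $x^\dagger=R^\dagger f$, $g=f-Rx^\dagger$ is the least squares residual, $P$ is the orthogonal projector onto $\operatorname{Im}R^T$, and $x\mapsto Ax+Kf$ is one sweep. They extended the result to operator equations in Hilbert space with $\operatorname{Im}R$ closed. Two questions remain. How large can the error $e$ be? And what survives without closed range, or when the $C_j$ are arbitrary closed convex sets, so that the iterates need have no limit?

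On the first question, Censor, Eggermont and Gordon [CEG] showed that $\xi$ approaches a weighted least squares solution as a common parameter $\omega$ tends to zero. In [EKL] the deviation is $O(\omega)$, with a constant depending on $R$. The theory of incremental gradient methods bounds the relative excess of the squared residual of averaged iterates by a multiple of $(\omega m)^2$, provided $\omega$ is at most of order $1/m$ (see [CD] and its references). The recent tight estimates of Yu and Diakonikolas [YD] concern consistent systems. Baillon, Combettes and Cominetti [BCC] proved that for $m\ge3$ the limit cycles of projections onto convex sets are not characterized by minimizing any fixed functional.

On the second question, take $\omega_j\equiv1$. The iterates converge weakly if one set is bounded [GPR]. More generally they converge weakly, and the steps converge in norm, whenever a cycle exists [BBL]. For two sets the steps converge even if there is no cycle [BB]. For general $m$, Bauschke [B] proved that $\xi_{s+1}-\xi_s\to0$, and Kohlenbach [Ko] obtained a polynomial rate for this. Alwadani, Bauschke, Revalski and Wang [ABRW] defined "difference vectors" without assuming that a cycle exists. We know of no earlier proof that the steps of (1.1) converge when $m\ge3$ and there is no cycle.

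We first prove a convergence theorem for arbitrary nonempty closed convex sets in a real Hilbert space (Section 2). Put

$$t_j=\frac{\omega_j}{2-\omega_j},\qquad \Phi(x)=\sum_{j=1}^m t_j\operatorname{dist}(x,C_j)^2,$$

and define $\kappa>0$ by

$$\sum_{j=1}^m\arctan\frac{t_j}{\kappa}=\frac\pi2. \tag{1.3}$$

The steps of (1.1) always converge in norm, to limits independent of $x^{(0)}$, and

$$\limsup_{s\to\infty}\Phi(\xi_s)\le(1+\kappa^2)\inf\Phi. \tag{1.4}$$

For a linear system with rows of unit length and a single parameter $\omega$, this says that the error in (1.2) satisfies

$$\|Re\|\le\frac{\omega}{2-\omega}\cot\Big(\frac{\pi}{2m}\Big)\,\|g\|, \tag{1.5}$$

however badly $R$ is conditioned.

Our second subject is the matrix problem itself. Section 4 shows that the constants in (1.4) and (1.5) cannot be lowered, even for $n=2$, and extends the bound to the sums of the singular values of the map $g\mapsto Re$. Section 5 gives the best constant for rows of any prescribed lengths.

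## 2 ART algorithms

In this section $C_1,\dots,C_m$ are nonempty closed convex subsets of a real Hilbert space $\mathcal H$, and $P_j$ is the nearest point map of $C_j$. Put $u_j=\sqrt{t_j}$, $u=(u_1,\dots,u_m)^T$ and $\Theta=\sum t_j$. Let $S_0$ be the skew-symmetric $m\times m$ matrix with entries

$$(S_0)_{jl}=\operatorname{sgn}(j-l)\,u_ju_l .$$

It acts on $\mathcal H^m$ as a block operator $S$ with the same norm. We write $N=I+S$, so that $\langle Ny,y\rangle=\|y\|^2$. Define

$$Ux=(u_1x,\dots,u_mx),\qquad \mathcal C=u_1C_1\times\dots\times u_mC_m,\qquad \mathcal R=\mathcal C-\operatorname{Im}U .$$

Then $\Phi(x)=\operatorname{dist}(Ux,\mathcal C)^2$. The convex set $\mathcal R$ is the set of all residuals. The element $\hat g$ of least norm in its closure $\overline{\mathcal R}$ satisfies $\|\hat g\|^2=\inf\Phi$.

A sweep is described by the vectors $y_s,p_s\in\mathcal H^m$ with components

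$$(y_s)_j=\frac{x^{(sm+j)}-x^{(sm+j-1)}}{2u_j},\qquad (p_s)_j=u_jP_jx^{(sm+j-1)},$$

and by $\delta_s=\xi_{s+1}-\xi_s=2U^*y_s$ and $\bar\xi_s=\frac12(\xi_s+\xi_{s+1})$.

The first lemma is a symmetric form of the SOR description of a sweep [BE]. A skew operator on the product space is used in a similar way in [ABRW].

**Lemma 1.** *We have $p_s\in\mathcal C$ and*

$$p_s=U\bar\xi_s+Ny_s,\qquad \langle y_s,q-p_s\rangle\ge0\quad\text{for all }q\in\mathcal C. \tag{2.1}$$

*Proof.* The vector $(y_s)_j$ is a positive multiple of $P_jx^{(sm+j-1)}-x^{(sm+j-1)}$, so the inequality is the usual characterization of nearest points. Let $z_j$ be the midpoint of the $j$th step. Since $1/\omega_j-1/2=1/(2t_j)$,

$$P_jx^{(sm+j-1)}=z_j+(y_s)_j/u_j .$$

Also $z_j-\bar\xi_s=\sum_l\operatorname{sgn}(j-l)u_l(y_s)_l$. Multiplication by $u_j$ gives the identity. □

**Lemma 2.** *For $1\le k\le m/2$ define $\kappa_k>0$ by $\sum_j\arctan(t_j/\kappa_k)=(k-\frac12)\pi$. The eigenvalues of $S_0$ are the numbers $\pm i\kappa_k$, together with $0$ if $m$ is odd. In particular $\|S\|=\kappa_1=\kappa<2\Theta/\pi$.*

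*Proof.* The sum $\sum_j\arctan(t_j/\lambda)$ decreases strictly from $m\pi/2$ to $0$ as $\lambda$ runs through $(0,\infty)$. So the $\kappa_k$ exist and decrease strictly with $k$. For $\lambda=\kappa_k$ put

$$\zeta_0=1,\qquad \zeta_j=\frac{\lambda-it_j}{\lambda+it_j}\,\zeta_{j-1},\qquad w_j=\frac{\zeta_j-\zeta_{j-1}}{2u_j}\ne0 .$$

Then $\zeta_m=-\zeta_0$, and therefore

$$(S_0w)_j=\tfrac12u_j(\zeta_{j-1}+\zeta_j)=i\lambda w_j .$$

These eigenvalues, their conjugates, and $0$ for odd $m$ are $m$ distinct eigenvalues. The last inequality follows from $\arctan x<x$. □

For equal parameters, $t_j=t$, we obtain $\kappa_k=t\cot\frac{(2k-1)\pi}{2m}$.

The next lemma contains two estimates of Fejér type.

**Lemma 3.** *For all $z\in\mathcal H$ and $s\ge0$,*

$$\sum_{k=0}^s\|y_k\|^2\le(s+1)\Phi(z)+\tfrac12\|x^{(0)}-z\|^2, \tag{2.2}$$

$$4\|y_{s+1}-y_s\|^2\le\|\delta_s\|^2-\|\delta_{s+1}\|^2. \tag{2.3}$$

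*Proof.* Let $q$ be the point of $\mathcal C$ nearest to $Uz$. By (2.1),

$$
\begin{aligned}
\|\xi_{k+1}-z\|^2-\|\xi_k-z\|^2&=4\langle y_k,U\bar\xi_k-Uz\rangle=4\langle y_k,p_k-Uz\rangle-4\|y_k\|^2\\
&\le4\langle y_k,q-Uz\rangle-4\|y_k\|^2\le2\Phi(z)-2\|y_k\|^2 .
\end{aligned}
$$

Summation gives (2.2). Next, $\bar\xi_{s+1}-\bar\xi_s=\frac12(\delta_s+\delta_{s+1})$, so two applications of (2.1) give

$$0\ge\langle y_{s+1}-y_s,\,p_{s+1}-p_s\rangle=\tfrac14\big(\|\delta_{s+1}\|^2-\|\delta_s\|^2\big)+\|y_{s+1}-y_s\|^2 .\qquad\square$$

The following lemma is what lets us dispense with a cycle. Its proof ends with the passage to reciprocals that is familiar from the analysis of gradient methods.

**Lemma 4.** *With $\Lambda=1+2\Theta$, for all $z\in\mathcal H$ and $s\ge0$,*

$$\|\delta_s\|^2\le\Lambda^2\Big(\frac{2\Phi(z)}{s+1}+\frac{\|x^{(0)}-z\|^2}{(s+1)^2}\Big). \tag{2.4}$$

*Moreover, the sequence $\{y_s\}$ is bounded.*

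*Proof.* Put $M=N-UU^*$. Then $\|M\|\le1+\kappa+\Theta\le\Lambda$, and (2.1) can be written $p_s=U\xi_{s+1}+My_s$. The inequality in (2.1), for the sweep $s+1$ and $q=p_s$, gives

$$0\ge\langle y_{s+1},p_{s+1}-p_s\rangle=\tfrac12\|\delta_{s+1}\|^2+\langle y_{s+1},M(y_{s+1}-y_s)\rangle .$$

Write $a_s=\|\delta_s\|^2$ and $b_s=\|y_s\|^2$. By (2.3) the $a_s$ are nonincreasing, and the last inequality yields

$$a_{s+1}^2\le\Lambda^2b_{s+1}(a_s-a_{s+1}).$$

We also have $a_s\le4\Theta b_s\le\Lambda^2b_s$ for every $s$. Consequently

$$a_sa_{s+1}=a_{s+1}^2+a_{s+1}(a_s-a_{s+1})\le2\Lambda^2b_{s+1}(a_s-a_{s+1}).$$

If $a_s=0$, then (2.4) is trivial. Otherwise $a_k$ and $b_k$ are positive for $k\le s$, and

$$\frac1{a_0}\ge\frac1{2\Lambda^2b_0},\qquad \frac1{a_k}-\frac1{a_{k-1}}\ge\frac1{2\Lambda^2b_k}\quad(1\le k\le s).$$

Adding these and using the Cauchy–Schwarz inequality,

$$\frac1{a_s}\ge\frac1{2\Lambda^2}\sum_{k=0}^s\frac1{b_k}\ge\frac{(s+1)^2}{2\Lambda^2\sum_{k=0}^sb_k}.$$

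Now (2.4) follows from (2.2).

For $s\le k\le2s$, (2.3) gives

$$\|y_k-y_s\|^2\le s\sum_{l\ge s}\|y_{l+1}-y_l\|^2\le sa_s/4,$$

which is bounded by (2.4). By (2.2), $\min_{s\le k\le2s}\|y_k\|$ is bounded as well. Hence $\{y_s\}$ is bounded. □

We can now prove the main result.

**Theorem 1.** *Let $C_1,\dots,C_m$, $m\ge2$, be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, let $\omega_j\in(0,2)$, and let $x^{(0)}\in\mathcal H$ be arbitrary.*

*(i) There is exactly one $v\in\mathcal H^m$ such that*

$$Nv\in\overline{\mathcal R},\qquad \langle v,r\rangle\ge\|v\|^2\quad\text{for all }r\in\overline{\mathcal R}. \tag{2.5}$$

*For $j=1,\dots,m$, with convergence in norm,*

$$\lim_{s\to\infty}\big(x^{(sm+j)}-x^{(sm+j-1)}\big)=2u_jv_j .$$

*(ii) The residuals $\rho_s=p_s-U\xi_s$ converge in norm to $Nv$. With $\kappa$ given by (1.3),*

$$\|Nv-\hat g\|\le\kappa\|\hat g\|,\qquad \limsup_{s\to\infty}\Phi(\xi_s)\le(1+\kappa^2)\inf\Phi .$$

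*(iii) If $Nv\in\mathcal R$, and in particular if $\mathcal R$ is closed, then $\{\xi_s\}$ converges weakly; it converges in norm if in addition the $C_j$ are affine. If $Nv\notin\mathcal R$, then $\|\xi_s\|\to\infty$. In all cases $\|\xi_s\|=o(\sqrt s)$.*

*Proof.* (i) If $v$ and $w$ both satisfy (2.5), then

$$\|v\|^2+\|w\|^2\le\langle v,Nw\rangle+\langle w,Nv\rangle=2\langle v,w\rangle,$$

so $v=w$.

Put

$$\varepsilon_s=\tfrac12\langle\delta_s,\bar\xi_s\rangle=\tfrac14\big(\|\xi_{s+1}\|^2-\|\xi_s\|^2\big).$$

By (2.1) we have $Ny_s\in\mathcal R$ and, for $q\in\mathcal C$ and $x\in\mathcal H$,

$$\langle y_s,q-Ux\rangle\ge\langle y_s,p_s-Ux\rangle=\|y_s\|^2+\varepsilon_s-\tfrac12\langle\delta_s,x\rangle .$$

By Lemma 4, $\delta_s\to0$, and every subsequence of $\{y_s\}$ has a weakly convergent subsequence. Suppose that $y_{s_k}\rightharpoonup v$. Then $Nv$ lies in the weakly closed set $\overline{\mathcal R}$. Moreover

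$$\langle v,r\rangle\ge\limsup_{k\to\infty}\big(\|y_{s_k}\|^2+\varepsilon_{s_k}\big) \tag{2.6}$$

for all $r\in\mathcal R$, and hence for all $r\in\overline{\mathcal R}$. Take $r=Nv$. The left side becomes $\|v\|^2$, which is at most $\liminf\|y_{s_k}\|^2$. Therefore $\limsup\varepsilon_{s_k}\le0$.

As this applies within every subsequence, $\limsup\varepsilon_s\le0$. Summing the $\varepsilon_s$ gives $\|\xi_s\|^2=o(s)$. But $\|\delta_s\|=O(s^{-1/2})$ by (2.4), and so

$$|\varepsilon_s|\le\tfrac12\|\delta_s\|\,\|\bar\xi_s\|\to0 .$$

Now (2.6) reads $\langle v,r\rangle\ge\limsup\|y_{s_k}\|^2\ge\|v\|^2$, so $v$ satisfies (2.5). The choice $r=Nv$ shows that $\|y_{s_k}\|\to\|v\|$, whence $y_{s_k}\to v$ in norm. By uniqueness the whole sequence $\{y_s\}$ converges in norm to $v$.

(ii) We have $\rho_s=Ny_s+\frac12U\delta_s\to Nv$ and $\Phi(\xi_s)\le\|\rho_s\|^2$. Taking $r=\hat g$ in (2.5) gives $\|v\|\le\|\hat g\|$. By Lemma 2,

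$$\|Nv\|^2=\|v\|^2+\|Sv\|^2\le(1+\kappa^2)\|\hat g\|^2 .$$

This proves the second inequality. Since $\hat g$ has least norm in $\overline{\mathcal R}$, we have $\langle\hat g,Nv\rangle\ge\|\hat g\|^2$. Thus

$$\|Nv-\hat g\|^2\le\|Nv\|^2-\|\hat g\|^2\le\kappa^2\|\hat g\|^2 .$$

(iii) The growth estimate was obtained in (i). Let $Z=\{z:Uz+Nv\in\mathcal C\}$, which is nonempty exactly when $Nv\in\mathcal R$. Since $U\xi_s+\rho_s\in\mathcal C$, every weak cluster point of $\{\xi_s\}$ lies in $Z$. So $\|\xi_s\|\to\infty$ if $Z$ is empty.

Otherwise let $z\in Z$ and $q=Uz+Nv$. By (2.5), $\langle v,p_s-q\rangle\ge0$. Also $U^*v=\frac12\lim\delta_s=0$. With (2.1) this gives

$$0\ge\langle y_s-v,\,p_s-q\rangle=\tfrac14\big(\|\xi_{s+1}-z\|^2-\|\xi_s-z\|^2\big)+\|y_s-v\|^2 .$$

Thus $\|\xi_s-z\|$ is nonincreasing for each $z\in Z$, and all weak cluster points lie in $Z$. Opial's lemma [Op] gives weak convergence.

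The same inequality with $x^{(0)}=z$ shows that a sweep fixes $z$. If the $C_j$ are affine, then $\xi_s-z=A^s(x^{(0)}-z)$ with $A$ linear and $\|A\|\le1$. By Lemma 4, $A^s(I-A)\to0$ strongly. Since $\mathcal H=\operatorname{Ker}(I-A)\oplus\overline{\operatorname{Im}(I-A)}$, the powers $A^s$ converge strongly. □

For $\omega_j\equiv1$, the alternative in (iii) is the known dichotomy of [BBL], and (2.5) is a variational problem of the kind used in [ABRW] to define difference vectors. The new assertions are the unconditional convergence, the bounds in (ii), and the rate and growth estimates when there is no cycle. Note that (2.5) characterizes $\hat g$ when $S$ is replaced by $0$. The whole departure from least squares is caused by this skew operator.

## 3 Discussion of the theorem

(a) Let the $C_j$ be the hyperplanes of $Rx=f$. Then $\mathcal R$ is closed, and we recover the convergence in (1.2). The iterates do not change when an equation is multiplied by a nonzero number, so we may scale the rows to have $\|r_j\|^2=t_j$. Then $\Phi(x)=\|f-Rx\|^2$. With $x^\dagger$, $g$ and $e$ referring to the scaled system, we have $f-R\xi=g-Re$, $g\perp Re$ and $e\in\operatorname{Im}R^T$. Hence

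$$\|Re\|\le\kappa\|g\|,\qquad \|e\|\le\kappa\|R^\dagger\|\,\|g\|. \tag{3.1}$$

For equal parameters the first inequality is (1.5).

The number $\kappa$ is symmetric in the $t_j$. So if $x^{(0)}\in\operatorname{Im}R^T$, all cyclic limits, for all orderings of the rows (each keeping its parameter), lie within $\kappa\|R^\dagger\|\|g\|$ of $x^\dagger$. This gives an explicit radius for the ball discussed in [EKL, §3(a)]. We shall prove sharpness for the first inequality in (3.1), and do not claim it for the second.

(b) The Appendix of [EKL] treats bounded operators $R_j$ with closed ranges, which corresponds to $C_j=R_j^\dagger f_j+\operatorname{Ker}R_j$. It is stated there that $R=(R_1,\dots,R_m)$ then has closed range, but this is an additional hypothesis. For example, let $R_1,R_2$ be the orthogonal projectors onto two closed subspaces whose sum is not closed; then $\operatorname{Im}R^*$ is that sum.

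If $\operatorname{Im}R$ is closed, so is $\mathcal R$, and (iii) gives convergence in norm. If not, (ii) still shows that $f-R\xi_s$ converges in norm for every $f$, because

$$R_j\xi_s=R_jR_j^\dagger f_j-R_j(\rho_s)_j/u_j .$$

The bound (1.4) holds whether or not a least squares solution exists.

(c) Theorem 1 quantifies underrelaxation. With a single parameter, the upper limit in (1.4) is at most $(1+\alpha^2)\inf\Phi$, $\alpha>0$, as soon as

$$\frac{\omega}{2-\omega}\le\alpha\tan\frac{\pi}{2m}.$$

By Theorem 2 below, no larger $\omega$ guarantees this for all problems. For convex sets the cycles themselves need not converge as $\omega\to0$ [CRW], but their values of $\sum_j\operatorname{dist}(\cdot,C_j)^2$ approach the infimum at a rate independent of the sets.

(d) There is a bound for finitely many sweeps with the same constant. By (2.1), $\Phi(\bar\xi_k)\le(1+\kappa^2)\|y_k\|^2$. From (2.2) and the convexity of $\Phi$ we get, for every $z$ and $s\ge1$,

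$$\Phi\Big(\frac1s\sum_{k=0}^{s-1}\bar\xi_k\Big)\le(1+\kappa^2)\Big(\Phi(z)+\frac{\|x^{(0)}-z\|^2}{2s}\Big).$$

The argument treats each sweep separately. It therefore remains valid if every sweep uses its own ordering of the pairs $(C_j,\omega_j)$.

(e) Taking $z=x^{(0)}$ in (2.4) gives

$$\|\xi_{s+1}-\xi_s\|^2\le\frac{2\Lambda^2\Phi(x^{(0)})}{s+1}$$

for arbitrary sets. This is a quantitative form of the theorem of [B], and the power of $s$ in it cannot be improved.

*Example.* Let $m=2$ and $\omega_1=\omega_2=1$. Let $C_1,C_2$ be lines through the origin of the plane at an angle $\theta$, and take $x^{(0)}\in C_2$ with $\Phi(x^{(0)})=1$. Then $\|\delta_s\|=\cos^{2s}\theta\,\sin\theta$. For $\sin^2\theta=1/(s+1)$ this is at least $\frac13(s+1)^{-1/2}$.

## 4 The error operator of a linear system

We return to $Rx=f$, with the rows scaled so that $\|r_j\|=u_j$. Let $\Pi$ be the orthogonal projector onto $\operatorname{Ker}R^T$, so that $g=\Pi f$. Let $S_R$ be the skew-symmetric matrix with entries $\operatorname{sgn}(j-l)\,r_j^Tr_l$. If $D_c=\operatorname{diag}(R_{1c}/u_1,\dots,R_{mc}/u_m)$ for $c=1,\dots,n$, then

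$$\sum_cD_c^2=I,\qquad S_R=\sum_cD_cS_0D_c . \tag{4.1}$$

The limiting steps are parallel to the rows, say $v_j=\eta_jr_j/u_j$ with $\eta\in\mathbb R^m$. The relations $U\xi+Nv\in\mathcal C$ and $U^*v=0$ become

$$f-R\xi=(I+S_R)\eta,\qquad R^T\eta=0. \tag{4.2}$$

Applying $\Pi$ and $I-\Pi$ we obtain

$$\eta=(I+\Pi S_R\Pi)^{-1}\Pi f,\qquad Re=Eg,\qquad E=-(I-\Pi)S_R\Pi\,(I+\Pi S_R\Pi)^{-1}. \tag{4.3}$$

We call $E$ the error operator. It satisfies $E=E\Pi$ and has rank at most $m/2$. The next lemma supplies our extremal systems, all of which consist of nearly parallel hyperplanes.

**Lemma 5.** *Let $\mathcal V\subset\mathbb R^m$ be a subspace with $u\in\mathcal V$ and $\dim\mathcal V\le n$. There are matrices $R_\tau\in\mathbb R^{m\times n}$ with row lengths $u_j$ such that, as $\tau\to0$, $S_{R_\tau}\to S_0$ and the projectors $\Pi_\tau$ onto $\operatorname{Ker}R_\tau^T$ converge to the orthogonal projector onto $\mathcal V^\perp$.*

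*Proof.* Let $Y$ be an $m\times(n-1)$ matrix whose columns span $\mathcal V\cap u^\perp$, and let $Y_j$ be its rows. For small $\tau>0$ put

$$R_\tau=[\,u(\tau),\ \tau Y\,],\qquad u_j(\tau)=(t_j-\tau^2\|Y_j\|^2)^{1/2}.$$

Then $R_\tau R_\tau^T\to uu^T$, so $S_{R_\tau}\to S_0$. Also $\operatorname{Im}R_\tau=\operatorname{span}\{u(\tau)\}+\operatorname{Im}Y$, where $u(\tau)\to u$ and $u\perp\operatorname{Im}Y$. This gives the convergence of the projectors. □

Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

**Theorem 2.** *Let $\omega_j\in(0,2)$, let $R\in\mathbb R^{m\times n}$ have row lengths $u_j$, and let $1\le k\le m/2$. Then*

$$\sigma_1(E)+\dots+\sigma_k(E)\le\kappa_1+\dots+\kappa_k. \tag{4.4}$$

*If $n\ge k+1$, there is a family of such matrices along which $\sigma_l(E)\to\kappa_l$ simultaneously for $l=1,\dots,k$. In particular, for every $m\ge2$ and every choice of parameters, the constant in (1.4) and that in the first inequality of (3.1) are best possible for lines in $\mathbb R^2$.*

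*Proof.* Let $X=(I-\Pi)S_R\Pi$. Since $\Pi S_R\Pi$ is skew-symmetric, $\|(I+\Pi S_R\Pi)^{-1}\|\le1$, and so $\sigma_l(E)\le\sigma_l(X)$. To prove (4.4) we may assume $k\le\operatorname{rank}X$.

Let $a_l\in\operatorname{Im}R$ and $b_l\in\operatorname{Ker}R^T$ be left and right singular vectors of $X$, $l\le k$. The vectors $w_l=(a_l-ib_l)/\sqrt2$ are orthonormal, and

$$w_l^*(iS_R)w_l=a_l^TS_Rb_l=\sigma_l(X).$$

We now use the majorization argument for Schur products (cf. [BS]). Put $Q=\sum_lw_lw_l^*$ and $Q'=\sum_cD_cQD_c$. By (4.1), $0\le Q'\le I$, $\operatorname{tr}Q'=k$, and

$$\sum_{l\le k}\sigma_l(X)=\operatorname{tr}(iS_RQ)=\operatorname{tr}(iS_0Q').$$

The right side is at most the sum of the $k$ largest eigenvalues of the Hermitian matrix $iS_0$. By Lemma 2 this proves (4.4).

For the converse, the eigenvalues $\pm i\kappa_l$ determine mutually orthogonal real invariant planes of $S_0$. In the $l$th plane choose a unit vector $b_l\perp u$, and put $a_l=S_0b_l/\kappa_l$. The vectors $a_1,b_1,\dots,a_k,b_k$ are orthonormal. Apply Lemma 5 to $\mathcal V=\operatorname{span}\{u,a_1,\dots,a_k\}$.

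The error operators converge to the matrix $E_0$ given by (4.3) with $S_0$ in place of $S_R$ and with $\Pi$ the projector onto $\mathcal V^\perp$. Here $\Pi b_l=b_l$ and $\Pi S_0b_l=0$, so $E_0b_l=-\kappa_la_l$. Hence $\sigma_l(E_0)\ge\kappa_l$ for $l\le k$. As (4.4) passes to the limit, equality holds for each $l$.

Finally take $k=1$ and $n=2$, and let $f$ be a leading right singular vector of $E$. Then $g=f$, $\|Re\|=\sigma_1(E)\|g\|$, and $\Phi(\xi)=(1+\sigma_1(E)^2)\min\Phi$. □

*Remarks*

1. Suppose that the scaled data are $f=Rx^*+h$, where $h$ is random with mean zero and covariance $I$. The vectors $(I-\Pi)h$ and $Eh$ are uncorrelated, so the mean of $\|R(\xi-x^*)\|^2$ is $\operatorname{rank}R+\|E\|_F^2$. Least squares gives $\operatorname{rank}R$. By the weak majorization (4.4), the excess is at most
$$\sum_k\kappa_k^2=\tfrac12\|S_0\|_F^2=\sum_{j<l}t_jt_l .$$
By Theorem 2 this is sharp when $n\ge\lfloor m/2\rfloor+1$.

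2. For a particular system, (4.3) gives $\|E\|\le\|S_R\|$, which may be much smaller than $\kappa$. For equal parameters, Oswald's estimate for triangular truncation (inequality (3) in [OZ]) yields $\|E\|\le\lfloor\log_2 2m\rfloor\,\|R\|^2$ for the scaled matrix $R$.

## 5 Rows of arbitrary length

The vectors $x^\dagger$ and $g$ in (1.2) depend on the scaling of the rows, although $\xi$ does not. We finish by finding the best constant when no scaling is performed. Let $W=\operatorname{diag}(\|r_1\|/u_1,\dots,\|r_m\|/u_m)$ and

$$\beta=\max\big\{\|W(I+S_0)w\|\,\|W^{-1}w\|:\ w\in\mathbb R^m,\ \|w\|=1,\ u^Tw=0\big\}.$$

This number depends only on the parameters and the row lengths. It is at most $\|W\|\|W^{-1}\|\sqrt{1+\kappa^2}$, with equality when $W$ is a multiple of $I$.

**Theorem 3.** *Let $R$ have nonzero rows and let $\omega_j\in(0,2)$. For all $f$ and $x^{(0)}$, the limit (1.2) satisfies*

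$$\|f-R\xi\|\le\beta\|g\|,\qquad\text{equivalently}\qquad\|Re\|^2\le(\beta^2-1)\|g\|^2 .$$

*For any prescribed row lengths and parameters, and any $n\ge2$, $\beta$ cannot be replaced by a smaller number.*

*Proof.* Let $\Omega\subset(0,\infty)^2$ be the compact set of pairs

$$\big(\|W(I+S_0)w\|^2,\ \|W^{-1}w\|^2\big),\qquad \|w\|=1,\quad u^Tw=0 .$$

We claim that $ab\le\beta^2$ for all $(a,b)$ in the convex hull of $\Omega$. Let $(a_0,b_0)$ maximize $ab$ on the hull. By the first order condition it also maximizes $a/a_0+b/b_0$ there. So it is a convex combination of points of $\Omega$ that maximize this linear function. Those points lie on a line, and they form the image of the unit sphere of an eigenspace of a quadratic form on $u^\perp$. The image is connected, because $w$ and $-w$ give the same point. It is therefore a segment or a point. Thus $(a_0,b_0)\in\Omega$, and the claim follows.

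Apply (4.1) and (4.2) to the scaled system $\tilde R=W^{-1}R$, $\tilde f=W^{-1}f$. We may assume $\eta\ne0$. The vectors $w_c=D_c\eta$ satisfy $u^Tw_c=(\tilde R^T\eta)_c=0$, and

$$f-R\xi=\sum_cD_cW(I+S_0)w_c .$$

The Cauchy–Schwarz inequality in each component and the identity $\sum D_c^2=I$ give

$$\|f-R\xi\|^2\le\sum_c\|W(I+S_0)w_c\|^2,\qquad \|W^{-1}\eta\|^2=\sum_c\|W^{-1}w_c\|^2,\qquad \|\eta\|^2=\sum_c\|w_c\|^2 .$$

By the claim, $\|f-R\xi\|\,\|W^{-1}\eta\|\le\beta\|\eta\|^2$. On the other hand, (4.2) gives

$$\|\eta\|^2=\eta^T(\tilde f-\tilde R\xi)=\eta^T(\tilde f-\tilde Rx^\dagger)=\eta^TW^{-1}g\le\|W^{-1}\eta\|\,\|g\| .$$

The asserted inequality follows.

For sharpness let $w$ attain the maximum defining $\beta$, and put

$$\tilde f=\frac{W^{-2}w}{\|W^{-1}w\|^2},\qquad \mathcal V=\operatorname{span}\{u,\ (I+S_0)w-\tilde f\}.$$

Since $w^T\tilde f=1=w^T(I+S_0)w$, we have $w\perp\mathcal V$. The projector $\Pi$ onto $\mathcal V^\perp$ therefore satisfies $\Pi\tilde f=(I+\Pi S_0\Pi)w$.

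Take $R=WR_\tau$, with $R_\tau$ from Lemma 5, and $f=W\tilde f$. By (4.3), $\eta\to w$ as $\tau\to0$. Hence

$$\|f-R\xi\|\to\|W(I+S_0)w\|=\frac{\beta}{\|W^{-1}w\|}=\beta\|f\| .$$

As $\|g\|\le\|f\|$, no smaller constant is possible. □
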